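# Convergence and Failure of the Truncated Hyperlattice Queueing Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hyperlattice model of Xing, Zhu, and Xie describes mobile servers with separate queues and overlapping service regions. It is evaluated by truncation: calls are blocked whenever the system holds $K$ of them. We ask whether, under a stable dispatch policy, the truncated stationary distribution approaches the true one as $K$ grows. Consider a stabilizable system of unit-rate servers, each with positive primary demand. Let $f_1\ge f_2$ be the two largest demand rates for which individual servers are eligible, and let $\lambda_1$ be the primary demand of the first of these servers. We prove that the truncation converges under every stable Markovian policy if
$$(f_1-1)(1-\lambda_1/f_1)<(1-\sqrt{f_2})_+^2,$$
and fails under some stable policy if the inequality is strictly reversed. We also construct systems with arbitrarily small true workloads, under a rule that reads two busy/idle indicators, in which the truncated model blocks nearly all calls for every large $K$. Finally, for any system, including an overloaded one, we determine the workloads attainable in the truncated model up to an error of order $1/K$.

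## 1. Introduction

Emergency service systems use queueing models to compare districting plans and dispatch rules. The hypercube model of Larson (1974) records which units are busy. Xing et al. (2023) extend it to the *hyperlattice* model, in which each unit has its own queue and calls from overlapping regions are assigned by a state-dependent policy. The state space is infinite, so they compute with a finite loss system that holds at most $K$ calls.

For static routing, they support this approximation with an exponential tail bound. The purpose of the model, however, is to evaluate general policies. This raises a basic question: *if a policy is stable, does increasing $K$ eventually give the right answer?*

One expects so, since blocking only removes calls from a system that can already serve them. But a blocked call also changes what the dispatcher sees, and hence where later calls go. We show that this effect can sustain a backlog that the original system would clear. Our contributions are as follows.

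1. *A threshold for convergence.* For stabilizable systems of identical servers with positive primary demand, one explicit inequality decides, apart from its equality case, whether truncation works for all stable policies (Theorem 1). The failure half holds for arbitrary service rates, and the convergence half extends to them under one additional inequality.
2. *Failure under a simple rule in light traffic.* A policy that observes only whether two servers are busy can keep all true workloads below $\varepsilon$ while the truncated model asymptotically blocks at least a fraction $1-\varepsilon$ of the calls (Theorem 2).
3. *Attainable workloads under truncation.* We identify the limiting workload region of the truncated model without any stability assumption (Theorem 3). State dependence can enlarge this region, in contrast to the untruncated model.

Section 2 reviews related work. Section 3 states the model and the results, Section 4 gives examples, and Section 5 discusses implications and remaining cases. The proofs are in the E-Companion.

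## 2. Related works

Xing et al. (2023) characterize stabilizability and show that stable state-dependent policies attain the same workloads as static ones. Their truncation analysis covers static routing, and covers Join-the-Idle-Queue whenever a stochastic comparison with static routing is available. Hua et al. (2026) give a geometrically convergent solution method for the hypercube model. Moyal and Perry (2022) study how routing errors destabilize parallel queues. We study stable systems whose finite approximations become congested.

Truncation of general Markov chains is surveyed by Kuntz et al. (2021). Redirecting overflow to a fixed state gives convergence for every irreducible positive recurrent chain, whereas other redirections can fail (Wolf 1980, Gibson and Seneta 1987). Infanger et al. (2022) allow any redirection when the truncation sets are sublevel sets of a suitable Lyapunov function. These results do not settle our question, where the truncation sets and the blocking rule are prescribed and the policy is arbitrary. Table 1 gives a comparison.

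**Table 1.** Results on truncation.

| Work | Chains | Overflow | Conclusion |
|---|---|---|---|
| Wolf (1980), Gibson and Seneta (1987) | Positive recurrent | Sent to a fixed state | Convergence |
| Infanger et al. (2022) | With a Lyapunov function | Arbitrary | Convergence along its sublevel sets |
| Xing et al. (2023) | Stable static routing | Blocked | Exponential tail bound |
| This paper | All stable dispatch policies | Blocked | Threshold for identical servers with positive primary demand |

Related anomalies are known in other queueing models. Truncation can change tail decay rates (Kroese et al. 2004), and closed multiclass networks can waste capacity (Harrison and Nguyen 1995). Our counterexamples compare the probabilities of entering and leaving a congested state, an idea from the theory of metastability (Freidlin and Wentzell 2012).

## 3. Proposed framework

### 3.1. Problem setup and key assumptions

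There are $I\ge2$ servers. Server $i$ has exponential service rate $\mu_i>0$ and receives Poisson primary calls at rate $\lambda_i\ge0$. Each overlapping region is a set $e$ of at least two servers and generates calls at rate $\lambda_e$. The total arrival rate is $\lambda>0$. The feasible arrival-rate vectors form the polytope
$$\mathcal A=\Big\{a:\ a_i=\lambda_i+\sum_{e\ni i}x_{ei},\quad x_{ei}\ge0,\quad \sum_{i\in e}x_{ei}=\lambda_e\Big\}.$$
The largest rate that server $i$ can receive is its *reachable demand*
$$f_i=\lambda_i+\sum_{e\ni i}\lambda_e .$$

A state is a vector $n\in\mathbb Z_+^I$ of queue lengths, and its *level* is $|n|=\sum_i n_i$. A Markovian dispatch policy amounts to a map $r:\mathbb Z_+^I\to\mathcal A$, and it is *static* if $r$ is constant. With $\mathbf e_i$ the $i$th unit vector, the generator is
$$\mathcal Lh(n)=\sum_i r_i(n)\,[h(n+\mathbf e_i)-h(n)]+\sum_{i:\,n_i>0}\mu_i\,[h(n-\mathbf e_i)-h(n)].$$
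The truncated generator $\mathcal L_K$ acts on $\{|n|\le K\}$ and omits the first sum when $|n|=K$.

The empty state is reachable from every state. Hence the truncated chain has a unique stationary distribution $\pi_K$, and the full chain has at most one. A policy is *stable* if the full chain has one, denoted by $\pi$. The system is *stabilizable* if it has a stable policy. This holds if and only if some $a\in\mathcal A$ satisfies $a_i<\mu_i$ for all $i$ (Xing et al. 2023, Theorem 2).

The workloads are $\rho_i=\pi(n_i>0)$ and $\rho_i^K=\pi_K(n_i>0)$. The blocking probability is $\beta_K=\pi_K(|n|=K)$. Rate conservation gives
$$\mu_i\rho_i=\mathbb E_\pi[r_i(n)],\qquad \mu_i\rho_i^K=\mathbb E_{\pi_K}\big[r_i(n)\mathbf 1\{|n|<K\}\big].\tag{1}$$

**Definition 1.** The truncation is *consistent* under a stable policy if $\|\pi_K-\pi\|_{\rm TV}\to0$ as $K\to\infty$.

### 3.2. A threshold for consistency

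Label the servers so that server 1 maximizes $f_i/\mu_i$, and define
$$\delta=(f_1-\mu_1)\Big(1-\frac{\lambda_1}{f_1}\Big),\qquad \kappa=\min_{j\ne1}\big(\sqrt{\mu_j}-\sqrt{f_j}\big)_+^2,\tag{2}$$
where $t_+^2=(\max\{t,0\})^2$.

**Theorem 1.** *Suppose the system is stabilizable and $\lambda_i>0$ for all $i$.*

*(a) If $\delta>\kappa$, there are a stable policy and a sequence of capacities $K\to\infty$ along which $\|\pi_K-\pi\|_{\rm TV}\to1$ and $\rho_1^K\to1$.*

*(b) If $\delta<\kappa$ and*
$$(f_1/\mu_1)^2\,(f_j/\mu_j)<1\qquad\text{for all }j\ne1,\tag{3}$$
*then the truncation is consistent under every stable policy.*

*(c) If $\mu_j\le\mu_1$ for all $j$, and in particular if the servers are identical, then $\delta<\kappa$ implies (3).*

The threshold has an informal explanation. While server 1 receives all its reachable demand, a backlog of $L$ calls clears against the drift with probability about $(\mu_1/f_1)^L$. A policy can offer a second route by treating a long queue elsewhere as a signal to relieve server 1. Such a signal survives for time $t$ with probability about $e^{-\kappa t}$. The inequality $\delta>\kappa$ says that this second route is more likely. Raising the signal requires room for additional calls, which a full truncated system lacks.

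Under the assumptions of the theorem, two servers with $f_i>\mu_i$ always permit failure. With exactly one such server, either outcome can occur. Part (b) assumes nothing about the policy beyond stability, so it also covers policies with heavy-tailed queue lengths.

### 3.3. Analysis of two classes of policies

**Busy/idle policies.** The policy in Theorem 1(a) uses infinitely many queue-length thresholds, and failure is proved along a subsequence. In suitable systems, failure occurs along the whole sequence under a rule that uses only the hypercube state.

**Theorem 2.** *For every $\varepsilon>0$, there are a completely overlapping system of identical servers, with no primary demand, and a stable policy depending only on whether servers 1 and 2 are busy, such that $\rho_i\le\varepsilon$ for all $i$, while*
$$\lim_{K\to\infty}\rho_1^K=1,\qquad \lim_{K\to\infty}\|\pi_K-\pi\|_{\rm TV}=1,\qquad \liminf_{K\to\infty}\beta_K\ge1-\varepsilon .$$

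The system has $\lambda^2+3$ unit-rate servers, where $\lambda$ is a large integer. Table 2 gives the policy.

**Table 2.** Assignment rates for Theorem 2.

| State | Server 1 | Server 2 | Server 3 | Other servers, split evenly |
|---|---|---|---|---|
| 1 idle | $\lambda^{-4}$ | 0 | 0 | $\lambda-\lambda^{-4}$ |
| 1 busy, 2 idle | $\lambda-2$ | 2 | 0 | 0 |
| 1 busy, 2 busy | 0 | 2 | $\lambda-2$ | 0 |

In the full system, server 2 is overloaded while server 1 is busy. It therefore soon stays busy, which lets server 1 drain. In the truncated system, the larger stream takes almost every free place. Server 2 is then mostly idle, and server 1 keeps receiving calls.

**Monotone policies.** Call a policy *monotone* if $r_i(n)\le r_i(n')$ whenever $n\le n'$ and $n_i=n_i'$. Examples are static routing, shortest-eligible-queue routing with uniform tie-breaking, and fixed preference lists with a static choice when all eligible servers are busy. A standard coupling (Massey 1987, Borst et al. 2008) excludes failure for these policies.

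**Proposition 1.** *Under a stable monotone policy, the truncation is consistent, $\rho_i^K\le\rho_i$ for all $i$, and*
$$\sum_i\mu_i|\rho_i-\rho_i^K|=\lambda\beta_K\le\lambda\,\pi(|n|\ge K).$$

For monotone policies, the computed blocking probability thus measures the workload error exactly.

### 3.4. Attainable workloads under truncation

We now drop stabilizability, which fails in the Atlanta case study of Xing et al. (2023). Let $\mathcal R_K$ be the set of vectors $\rho^K$ attained by Markovian policies. For $a\in\mathcal A$, define
$$\theta(a)=\max\Big\{1,\max_i\frac{a_i}{\mu_i}\Big\},\qquad \hat\rho_i(a)=\frac{a_i}{\mu_i\theta(a)},\qquad \mathcal R_\infty=\operatorname{conv}\{\hat\rho(a):a\in\mathcal A\}.$$

**Theorem 3.** *Let $C_1=\frac12\mu_{\max}\sum_i(f_i+\mu_i)/\mu_i^2$, where $\mu_{\max}=\max_i\mu_i$. For every system and every $K\ge1$, the Hausdorff distance between $\mathcal R_K$ and $\mathcal R_\infty$ in the norm $\sum_i\mu_i|\rho_i|$ is at most $\lambda C_1/K$. Under the static policy $a$, the vector $\rho^K$ is within the same distance of $\hat\rho(a)$.*

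The static limit is the classical bottleneck behavior of closed networks (Gordon and Newell 1967): all arrivals are scaled down until no server is overloaded. The theorem shows that, in the limit, state dependence adds exactly the convex combinations of these points.

## 4. Examples

**Example 1 (The threshold).** Take three unit-rate servers with primary rates $0.4$, and overlapping regions $\{1,2\}$ and $\{1,3\}$ with rate $s$ each. The system is stabilizable for $s<0.9$, and server 1 can be overloaded once $s>0.3$. Here
$$\delta=\frac{2s(2s-0.6)}{0.4+2s},\qquad \kappa=\big(1-\sqrt{0.4+s}\big)_+^2 .$$
By Theorem 1, the truncation is consistent under every stable policy for $s\le0.318$, and fails under some stable policy for $0.319\le s<0.9$. At the threshold, balanced static routing gives workloads of only about $0.61$.

**Example 2 (The workload region).** Take two unit-rate servers that share all calls, with $\lambda=3/2$. True workloads satisfy $\rho_1+\rho_2=3/2$. By Theorem 3, the truncated region converges to the trapezoid with vertices $(1,0)$, $(1,\frac12)$, $(\frac12,1)$, and $(0,1)$. Static policies approach only three of its sides. State-dependent policies, chosen for each $K$, can approach $(\frac12,\frac12)$, where both servers appear half idle although a third of the calls are lost.

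## 5. Discussions

Stability and light traffic do not by themselves justify the truncated hyperlattice model. Theorem 1 supplies a guarantee that can be checked from the districting plan, and Proposition 1 supplies one that can be checked from the policy. When neither applies, one can send overflow transitions to the empty state. This preserves sparsity and is consistent by the fixed-state result in Section 2. Theorem 2 also concerns physical systems: a shared buffer, however large, can lose most of a demand that an unlimited buffer would serve easily.

Theorem 1 leaves open the equality case $\delta=\kappa$, systems in which some primary rate is zero, and systems with unequal service rates in which $\delta<\kappa$ but (3) fails.

## References

Borst S, Jonckheere M, Leskelä L (2008) Stability of parallel queueing systems with coupled service rates. *Discrete Event Dynam. Systems* 18:447–472.

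Derman C (1970) *Finite State Markovian Decision Processes* (Academic Press).

Freidlin MI, Wentzell AD (2012) *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer).

Gibson D, Seneta E (1987) Augmented truncations of infinite stochastic matrices. *J. Appl. Probab.* 24:600–608.

Gordon WJ, Newell GF (1967) Closed queuing systems with exponential servers. *Oper. Res.* 15:254–265.

Harrison JM, Nguyen V (1995) Some badly behaved closed queueing networks. *Stochastic Networks*, IMA Vol. 71 (Springer).

Hua C, Luo J, Swersey AJ, Wen Y (2026) A geometrically convergent solution to spatial hypercube queueing models. arXiv:2603.03019.

Infanger A, Glynn PW, Liu Y (2022) On convergence of general truncation-augmentation schemes for approximating stationary distributions of Markov chains. Preprint.

Kroese DP, Scheinhardt WRW, Taylor PG (2004) Spectral properties of the tandem Jackson network, seen as a quasi-birth-and-death process. *Ann. Appl. Probab.* 14:2057–2089.

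Kuntz J, Thomas P, Stan GB, Barahona M (2021) Stationary distributions of continuous-time Markov chains: A review of theory and truncation-based approximations. *SIAM Rev.* 63:3–64.

Larson RC (1974) A hypercube queuing model for facility location and redistricting in urban emergency services. *Comput. Oper. Res.* 1:67–95.

Lyons R, Peres Y (2016) *Probability on Trees and Networks* (Cambridge University Press).

Massey WA (1987) Stochastic orderings for Markov processes on partially ordered spaces. *Math. Oper. Res.* 12:350–367.

Moyal P, Perry O (2022) Stability of parallel server systems. *Oper. Res.* 70. arXiv:1904.10331.

Nesterov Y (2005) Smooth minimization of non-smooth functions. *Math. Programming* 103:127–152.

Wolf D (1980) Approximation of the invariant probability measure of an infinite stochastic matrix. *Adv. Appl. Probab.* 12:710–726.

Xing W, Zhu S, Xie Y (2023) Generalized hypercube queueing models with overlapping service regions. arXiv:2304.02824, revised version.

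---

# E-Companion

## EC1. Notation table

| Notation | Description |
|---|---|
| $N(t)$ | Queue-length process |
| $\phi=f_1/\mu_1$ | Largest load that a server can receive |
| $o=K\mathbf e_1$, $o'=(K-1)\mathbf e_1$ | A full state and its only successor under truncation |
| $G_i(\alpha,\xi)$ | $\alpha(\xi-1)+\mu_i(\xi^{-1}-1)$ |
| $d(\alpha,\chi)$ | $G_1(\alpha,1/\chi)=(\chi-1)(\mu_1-\alpha/\chi)$ |
| $c,C$ | Positive constants that depend on the system and may change between lines |

## EC2. Technical proofs

### EC2.1. Common tools

When $n_i>0$, we have $\mathcal L\xi^{n_i}=G_i(r_i(n),\xi)\xi^{n_i}$. Direct substitution gives
$$d(\alpha,\phi)=(f_1-\mu_1)(1-\alpha/f_1),\qquad G_j\big(\alpha,\sqrt{\mu_j/\alpha}\big)=-(\sqrt{\mu_j}-\sqrt\alpha)^2.\tag{EC1}$$
Each jump changes one coordinate. Hence $\mathcal L(hk)=h\mathcal Lk+k\mathcal Lh$ when $h$ and $k$ depend on disjoint sets of coordinates. We also use four standard facts.

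**(T1) Comparison.** Give each server an independent service clock and an independent unit-intensity Poisson process of points $(t,u)\in[0,\infty)\times[0,f_i]$. A point adds a call if $u\le r_i(N(t-))$ and the system is not full. Let $Q_i^\alpha$ be the $M/M/1$ queue that uses the same clocks and accepts the points with $u\le\alpha$. These queues are independent across servers.

If $r_i\le\alpha$, then $N_i\le Q_i^\alpha$ is preserved in both chains. Likewise, $(N_i-x)_+\le Q_i^\alpha$ is preserved as long as $r_i\le\alpha$ at the visited states with $n_i\ge x$. If $r_i\ge\alpha$, then $N_i\ge Q_i^\alpha$ is preserved in the full chain. A stable $M/M/1$ queue rises by $w$ above its initial value within time $T$ with probability at most $C(1+T)e^{-cw}$.

**(T2) Limits.** Consider a tight sequence of stationary distributions of chains whose rates at each fixed state eventually equal those of $\mathcal L$. Each balance equation has finitely many terms, so every limit point is stationary for $\mathcal L$. The policy is therefore stable, and the sequence converges to $\pi$ in total variation.

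The balance equation at $n-\mathbf e_i$ also gives
$$\pi_K(n)\le C\pi_K(n-\mathbf e_i)\qquad(n_i>0).\tag{EC2}$$
Thus, under a stable policy, $\pi_K(0)\to0$ implies $\pi_K(n)\to0$ for every $n$, and so $\|\pi_K-\pi\|_{\rm TV}\to1$.

**(T3) Passages.** For a chain with stationary distribution $\nu$, passages between disjoint sets $S$ and $S'$ alternate in direction. The two directions therefore have the same rate $J$. Suppose that, from each state of $S_0\subseteq S$, the chain hits $S'$ within time $T$ with probability at least $q$. Counting the passages completed in $(0,T]$ gives
$$q\,\nu(S_0)\le JT.\tag{EC3}$$
For the truncated chain with $S'=\{o\}$, we have $J\le\mu_1\mathbb P_{o'}(\text{hit }S\text{ before }o)$.

**(T4) Change of measure.** Suppose $h>0$ and $\mathcal Lh=0$ on a region. Multiply the rate of each jump $n\to n'$ by $h(n')/h(n)$. The original likelihood of a path in the region is $h(\text{start})/h(\text{end})$ times its new likelihood.

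For a walk with up-rate $\alpha$ and down-rate $\mu>\alpha$, the choice $h(t)=(\mu/\alpha)^t$ swaps the rates. Hence the walk climbs $L$ steps within time $CL$, without falling below its start, with probability at least $c(\alpha/\mu)^L$.

### EC2.2. Proof of Theorem 1(a)

Since $\delta>0$, we have $\phi>1$. Let server 2 attain the minimum in (2).

*Step 1: Two static rules.* There is $a\in\mathcal A$ with $a_i<\mu_i$ for all $i$ and
$$d(a_1,\phi)>\kappa':=(\sqrt{\mu_2}-\sqrt{a_2})^2>0.\tag{EC4}$$
If $\kappa>0$, then $f_j<\mu_j$ for all $j\ne1$. Send each shared call to server 2 when it is eligible, and otherwise to a server other than 1. Then $a_1=\lambda_1<\mu_1$ and $a_2=f_2$, so (EC4) is the hypothesis.

If $\kappa=0$, start from a stable static rule and move shared demand to server 2 until its rate is just below $\mu_2$. No other rate increases. Then $d(a_1,\phi)\ge d(\mu_1,\phi)>0$, while $\kappa'$ is arbitrarily small.

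Obtain $b\in\mathcal A$ from $a$ by sending to server 1 every call for which it is eligible. Thus $b_1=f_1$ and $0<b_k\le a_k$ for $k\ge2$. Write $\mathcal L^a$ and $\mathcal L^b$ for the two static generators, and set
$$\sigma=\frac{a_1}{\mu_1},\qquad z=\sqrt{\frac{\mu_2}{a_2}},\qquad \zeta_k=\frac{\mu_k}{b_k},\qquad \zeta=\zeta_2,\qquad \zeta_*=\min_{k\ge2}\zeta_k .$$
Then $\zeta\ge z^2>1$ and $G_2(b_2,\zeta)=0$.

The function $d(a_1,\cdot)$ has positive derivative on $[1,\infty)$. By (EC4), there is $\chi_0\in(1,\phi)$ with $d(a_1,\chi_0)=\kappa'$. Put $\gamma=-d(f_1,\chi_0)/2>0$. Choose $\xi$, then $A$, and then an integer $M\ge3$ such that
$$\zeta<\xi\le\frac{\zeta\phi}{\chi_0},\quad G_2(b_2,\xi)\le\gamma,\quad b_2(\xi-1)\le\gamma A,\quad \Big(\frac{\phi}{\chi_0}\Big)^{M/2}\ge\xi,\quad \zeta_*^{M/2}>\zeta.\tag{EC5}$$

*Step 2: The policy.* We divide the $n_1$-axis into consecutive blocks. A block starts at $x\ge1$ and has a large integer parameter $H$. Let
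$$R=MH,\qquad w=\lceil H^{1/2}\rceil,\qquad g=\lceil H^{2/3}\rceil,$$
and let $B$ be the least integer with
$$\sigma^B\le\chi_0^{-R}(\zeta\xi)^{-H/2}.\tag{EC6}$$
Set $y=x+B$ and $K=y+R$. The *corridor* of the block consists of the states with $y<n_1<K$ that satisfy
$$n_1\notin(K-H-g,\;K-H],\qquad H\le n_2\le H+w,\qquad n_k\le w\quad(k\ge3).$$
The policy uses $b$ at states with $y<n_1<K$ outside the corridor. It uses $a$ wherever no block prescribes $b$.

The first block starts at $1$. Each later block starts at the preceding $K$, and its $B$ is taken larger than the preceding $w$. In Steps 3–5, $x$ is fixed and $H\to\infty$, so $K=O(H)$. Since all $\lambda_i>0$, any prescribed admissible sequence of $m$ jumps occurs within time $m$ with probability at least $c^m$.

*Step 3: Descent in the full chain.* Start from a state with $y<n_1\le K$ and $n_k\le w/4$ for all $k\ge2$. We claim that $N_1$ reaches $y$ within time $CH$ with probability at least
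$$e^{-o(H)}\chi_0^{-R}\zeta^{-H}.\tag{EC7}$$
We describe a route, to be stopped early if $N_1$ reaches $y$.

By (T4), the queue $Q_2^{b_2}$ reaches $H+\lfloor w/2\rfloor$ within time $CH$ with probability at least $c\zeta^{-H-w}$. Independently, with probability tending to one, $Q_1^{a_1}$ started empty stays below $w$, and each $Q_k^{a_k}$ with $k\ge3$ stays below $w/2$, during this time. By (T1), the chain then reaches a state with
$$n_1\le K+w,\qquad n_2=H+\lfloor w/2\rfloor,\qquad n_k\le w/2\quad(k\ge3).$$

Next lower $N_1$ to $K-H$, then to $K-H-g$, and then to $y$, omitting legs already passed. For the middle leg, prescribe at most $g$ successive completions at server 1.

For the other two legs, apply (T4) to $\mathcal L^a$ with $h(n)=\chi_0^{-n_1}z^{n_2}$, which is harmonic where $n_1,n_2>0$. Under the new rates the coordinates are independent, $N_1$ has negative drift, $N_2$ has zero drift, and the other queues are stable. Hence the following events hold together with probability at least $c$:

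- $N_1$ finishes the leg within time $CH$ without exceeding its starting value.
- $N_2$ stays within $w/5$ of its starting value. This uses Donsker's theorem.
- No other queue exceeds its starting value by more than $w/5$.

On these paths the policy uses $a$. A leg of length $L$ therefore has probability at least $c\chi_0^{-L}z^{-w}$. The lengths sum to at most $R+w$, which proves (EC7).

*Step 4: Descent in the truncated chain.* For truncation at the capacity $K$ of the block, we claim that
$$\mathbb P_{o'}\big(N_1\text{ hits }y\text{ before }N\text{ hits }o\big)\le e^{o(H)}\chi_0^{-R}\xi^{-H}.\tag{EC8}$$
The part of the corridor with $n_1>K-H$ lies above level $K$. Call the remaining part $\mathcal T$. Its levels are at most $K-g+Iw$, which is below $K-1$ for large $H$.

Set $\chi=\chi_0-1/H$ and $\ell(n)=n_1-y$, and define
$$U(t)=\min\{\xi^{-H}(A+\xi^t),\;z^{t-H},\;z^w\},\qquad \Psi(n)=\chi^{-\ell(n)}U(n_2)+H^{-2}\phi^{-\ell(n)}.$$
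At any state, the drift of a minimum is at most the drift of a term attaining it. For large $H$, the first term attains $U(0)$. Thus (EC5) and $G_2(b_2,z)<0$ give $\mathcal L^bU(n_2)\le\gamma U(n_2)$ everywhere. Since $d(f_1,\chi)\le-\gamma$ and $d(f_1,\phi)=0$,
$$\mathcal L^b\Psi\le0\qquad\text{when }n_1>y.\tag{EC9}$$
On $\mathcal T$ we have $U(n_2)=z^{n_2-H}\ge1$. Since $d(a_1,\chi)-\kappa'\le-c/H$ and $\phi>\chi$,
$$\mathcal L^a\Psi\le-cH^{-1}\chi^{-\ell(n)}\qquad\text{on }\mathcal T.\tag{EC10}$$
Finally, $\Psi$ changes by a bounded factor between neighbors. Hence $\mathcal L_K\Psi\le C_2\Psi$ on $\partial=\{v:|v|=K,\ v_1>y\}$, for a constant $C_2$.

We correct this boundary error using the truncated static chain with rates $b$. Let $\Gamma(n,v)$ be its expected time at $v$ before hitting $o$, starting from $n$, and put
$$\Psi'(n)=C_2\sum_{v\in\partial}\Gamma(n,v)\Psi(v).$$
Then $\mathcal L_K^b\Psi'=-C_2\Psi\mathbf 1_\partial$ away from $o$.

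The static chain is reversible for $W(n)=\phi^{n_1}\prod_{k\ge2}\zeta_k^{-n_k}$. Thus $\Gamma(v,v)$ is $W(v)$ times the effective resistance from $v$ to $o$, where the conductance of an edge is $W$ times the jump rate (Lyons and Peres 2016, Chapter 2). Emptying the other queues and then filling server 1 gives a path of at most $2K$ edges along which $W$ increases. Hence $\Gamma(n,v)\le\Gamma(v,v)\le CK$. Reversibility gives $W(n)\Gamma(n,v)=W(v)\Gamma(v,n)$, and therefore
$$\Gamma(n,v)\le CK\,\big(W(v)/W(n)\big)^s\qquad\text{for all }s\in[0,1].\tag{EC11}$$

We now show that $\Psi'$ is negligible near the corridor. Let $n$ be in or adjacent to $\mathcal T$, let $v\in\partial$, and put $D=|v_2-H|+\sum_{k\ge3}v_k$. Then $v_1-n_1\ge g-1-D$. Let $s_0=\log\chi/\log\phi$, which is bounded away from 0 and 1. Since $U(t)\le\min\{(A+1)\xi^{t-H},z^w\}$ and $\xi>\zeta$, there is $c_1>0$ such that
$$U(v_2)\,\zeta^{-s(v_2-H)}\prod_{k\ge3}\zeta_k^{-sv_k}\le e^{Cw-c_1D}\qquad\text{for }s\in[s_0/2,s_0].$$
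Take $s=s_0-\epsilon$, for a fixed $\epsilon>0$ with $\epsilon\le\min\{s_0/2,\,c_1/\log\phi\}$. The first term of $\Psi(v)$ then satisfies
$$\chi^{-\ell(v)}U(v_2)\Big(\frac{W(v)}{W(n)}\Big)^s\le\chi^{-\ell(n)}\phi^{-\epsilon(v_1-n_1)}e^{Cw-c_1D}\le\chi^{-\ell(n)}e^{-cg}.$$

If $\ell(v)\ge R/2$, the second term of $\Psi(v)$ is at most the first, by (EC5) and $U\ge\xi^{-H}$. Otherwise $\sum_{k\ge2}v_k>R/2$, and (EC5) gives
$$\phi^{-\ell(v)}\Big(\frac{W(v)}{W(n)}\Big)^{s_0}\le\chi^{-\ell(n)}e^{Cw}\big(\zeta^H\zeta_*^{-R/2}\big)^{s_0}\le\chi^{-\ell(n)}e^{-cH}.$$
The set $\partial$ has polynomially many states, so (EC11) yields $\Psi'(n)\le\chi^{-\ell(n)}e^{-cg}$.

Consequently, (EC10) absorbs $\mathcal L^a\Psi'$ on $\mathcal T$. Together with (EC9) and the boundary correction, this proves
$$\mathcal L_K(\Psi+\Psi')\le0\qquad\text{on }\{n_1>y\}\setminus\{o\}.$$
Also $\Psi\ge H^{-2}$ when $n_1=y$. By optional stopping, the probability in (EC8) is at most $H^2(\Psi+\Psi')(o')$.

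To evaluate this bound, note that $v_2\le R-\ell(v)$ for $v\in\partial$. By (EC5),
$$\Psi(v)\frac{W(v)}{W(o)}\le(A+1)\chi^{-R}\xi^{-H}\Big(\frac\chi\phi\Big)^{R-\ell(v)}\Big(\frac\xi\zeta\Big)^{v_2}+\phi^{-R}\le C\chi^{-R}\xi^{-H}.$$
The same final bound holds for $\Psi(o')$. Now (EC11) with $s=1$, together with $\chi^{-R}\le C\chi_0^{-R}$, proves (EC8).

*Step 5: Ascent in the truncated chain.* Starting empty, prescribe $x$ arrivals to server 1. Then use the clocks of server 1 to run a walk with up-rate $a_1$ on $[x,y]$ and $f_1$ above $y$. By (T4) and the positive drift above $y$, this walk reaches $K-Iw$ within time $CH$, without falling below $x$, with probability at least $c\sigma^B$.

Independently, all the queues $Q_k^{a_k}$ with $k\ge2$ stay below $w$ with probability tending to one. On this event no call is blocked and the corridor is not visited, so $N_1$ equals the walk. At most $2Iw$ further prescribed jumps lead to $o$.

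Thus the chain goes from $0$ to $o$ within time $CH$ with probability at least $e^{-o(H)}\sigma^B$. Apply (T3) with $S=\{0\}$ and $S'=\{o\}$. By (EC6) and (EC8),
$$\pi_K(0)\le e^{o(H)}\sigma^{-B}\chi_0^{-R}\xi^{-H}\le e^{o(H)}(\zeta/\xi)^{H/2}.\tag{EC12}$$

*Step 6: Stability.* Keep only the first $m$ blocks. This policy is stable, because (T1) bounds the other queues, and the excess of $N_1$ over the last block, by stable $M/M/1$ queues. Let $\nu_m$ be its stationary distribution and write $p(t)=\nu_m(n_1=t)$.

If $t$ lies in none of the retained intervals $(y,K)$, flow balance gives $p(t+1)=\sigma p(t)$. For a retained block, the passage rate between $\{n_1\le y\}$ and its complement is therefore $a_1p(y)\le a_1\sigma^B$. By (T1), the states with $n_k>w/4$ for some $k\ge2$ have mass at most $Ce^{-cw}$. Applying (EC3) and (EC7) to the remaining states gives
$$\nu_m(y<n_1\le K)\le Ce^{-cw}+e^{o(H)}(\zeta/\xi)^{H/2},\tag{EC13}$$
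uniformly in $m$ and in the later blocks.

Choose the parameters $H_1,H_2,\dots$ successively, so that the right sides of (EC12) and (EC13) are at most $2^{-j}$ for block $j$. Since $p$ decays geometrically between the intervals, for all $m\ge j$ we get
$$\nu_m(n_1>y_j)\le\frac{2^{1-j}}{1-\sigma}.$$
The other coordinates are tight by (T1). Hence $(\nu_m)$ is tight, and the policy with all blocks is stable by (T2).

On the other hand, $\pi_{K_j}(0)\le2^{-j}$. By (T2), $\pi_{K_j}$ tends to zero at every state and $\|\pi_{K_j}-\pi\|_{\rm TV}\to1$. The coordinates other than $n_1$ remain tight, so $\pi_{K_j}(n_1=0)\to0$. ∎

### EC2.3. Proof of Theorem 1(b) and (c)

Fix a stable policy. By (T2), it suffices for (b) to show that $(\pi_K)$ is tight. If $\phi<1$, this follows from (T1), and (3) is immediate.

Suppose $\phi\ge1$. Then $\kappa>\delta\ge0$, so $z_j=\sqrt{\mu_j/f_j}>1$ for all $j\ne1$. By (T1), under $\pi$ and under every $\pi_K$, the vector $(n_2,\dots,n_I)$ is dominated by independent geometric variables with ratios $z_j^{-2}$.

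Condition (3) says that $\phi<z_j$. We can therefore choose $\psi>\phi$ with $\psi<\min_{j\ne1}z_j$ and
$$0<d_-:=d(f_1,\psi)\le d_+:=d(\lambda_1,\psi)<\kappa.$$

*Step 1: Two drift inequalities.* Let $Z(n)=\sum_{j\ge2}z_j^{n_j}$ and $C_0=\sum_j\mu_j$. By (EC1), $\mathcal LZ\le-\kappa Z+C_0$. Choose $A\ge I$ with $d_-A\ge C_0$ and $(\kappa-d_+)A\ge C_0$.

The ratio $\mathcal L\psi^{-n_1}/\psi^{-n_1}$ lies in $[d_-,d_+]$ when $n_1>0$ and is nonpositive when $n_1=0$. The product rule gives
$$\mathcal L\big[\psi^{-n_1}(A-Z)\big]\ge\psi^{-n_1}\big[d_-A+(\kappa-d_+)Z-C_0\big]\ge0\quad\text{if }n_1>0,\tag{EC14}$$
$$\mathcal L\big[\psi^{-n_1}Z\big]\le\psi^{-n_1}\big[C_0-(\kappa-d_+)Z\big]\le0\quad\text{if }Z\ge A.\tag{EC15}$$

*Step 2: Comparison of emptying probabilities.* Fix $x\ge1$. Let $u(n)$ be the probability of reaching $0$ before level $x$, with $u=0$ on levels $x$ and above. Put $u_*=u((x-1)\mathbf e_1)>0$. We prove that, with $C$ independent of $x$,
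$$u(n)\le C\,\psi^{x-n_1}Z(n)\,u_*.\tag{EC16}$$

Every transition between neighbors has rate bounded below, because all $\lambda_i>0$. Hence the values of $u$ at neighbors below level $x$ differ by a bounded factor. In particular, $u(n)$ and $u(n_1\mathbf e_1)$ are comparable when $Z(n)\le A$ and $|n|<x$.

Let $\Phi(n)=\psi^{x-n_1}(A-Z(n))$. On level $x$ it equals $\psi^{n_2+\dots+n_I}(A-Z(n))$, which is positive for only finitely many $(n_2,\dots,n_I)$. So $\Phi\le A'$ on that level, for some $A'>0$ independent of $x$. Choose an integer $m$ with $\psi^m\ge A'+1$.

For $0\le y<x-m$, start the chain at $(x-m)\mathbf e_1$ and stop at the first time $\tau$ when $N_1=y$ or $|N|=x$. By (EC14),
$$A'+1\le\mathbb E\,\Phi(N(\tau))\le A'+A\psi^{x-y}\,\mathbb P\big(N_1(\tau)=y,\ |N(\tau)|<x,\ Z(N(\tau))\le A\big).$$
It follows that
$$u((x-m)\mathbf e_1)=\mathbb E\,u(N(\tau))\ge c\,\psi^{-(x-y)}u(y\mathbf e_1).$$
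The comparison between neighbors now gives $u(y\mathbf e_1)\le C\psi^{x-y}u_*$, and it gives the same bound directly for $y\ge x-m$.

This proves (EC16) when $Z(n)\le A$, and the inequality is trivial on levels $x$ and above. On the remaining finite set, $u$ is harmonic and the right side is superharmonic by (EC15). The maximum principle completes the proof of (EC16).

*Step 3: An identity shared by both chains.* The function $\mathcal Lu$ vanishes except at $0$ and on level $x$, where it equals
$$q(v)=\sum_{i:\,v_i>0}\mu_i\,u(v-\mathbf e_i).$$
For $x\le K$ we have $\mathcal L_Ku=\mathcal Lu$ on the truncated space. Stationarity of the two chains therefore gives
$$\frac1{\pi_K(0)}\sum_{|v|=x}\pi_K(v)q(v)=-\mathcal Lu(0)=\frac1{\pi(0)}\sum_{|v|=x}\pi(v)q(v).$$
Let $\Lambda(v)=\psi^{v_2+\dots+v_I}Z(v)$. By (EC16), $q(v)\le C\Lambda(v)u_*$, whereas $q(x\mathbf e_1)=\mu_1u_*$. Keeping only $v=x\mathbf e_1$ on the left yields
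$$\pi_K(x\mathbf e_1)\le\frac{C}{\pi(0)}\sum_{|v|=x}\pi(v)\Lambda(v).$$

Since $\psi<z_j$, the geometric domination gives $\mathbb E_\pi\Lambda<\infty$. The right side is thus summable in $x$ and independent of $K$. By (EC2), $\pi_K(n)\le C^{n_2+\dots+n_I}\pi_K(n_1\mathbf e_1)$. Together with the tightness of $(n_2,\dots,n_I)$, this shows that $(\pi_K)$ is tight and proves (b).

For (c), again suppose $\phi\ge1$ and $\delta<\kappa$. Stabilizability gives $\lambda_1<\mu_1$, so for every $j\ne1$,
$$\mu_1(\log\phi)^2\le\mu_1\frac{(\phi-1)^2}{\phi}\le\delta<\kappa\le\mu_j(1-1/z_j)^2\le\mu_j(\log z_j)^2.$$
If $\mu_j\le\mu_1$, then $\phi<z_j$, which is (3). ∎

### EC2.4. Proof of Theorem 2

Take an integer $\lambda\ge\max\{200,3/\varepsilon\}$ and the policy of Table 2.

*Step 1: The full chain.* Let $T(n)=\mathbf 1\{n_1>0\}(n_1+\lambda2^{-n_2})$. While $n_1>0$, the drift of $2^{-n_2}$ is $-\mathbf 1\{n_2=0\}$. Hence
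$$\mathcal LT\le-1\quad(n_1>0),\qquad \mathcal LT\le\lambda^{-4}(\lambda+1)\quad(n_1=0).$$
The first three queues form a Markov chain. Away from its empty state, the function $n_2+n_3+(\lambda+1)T$ has drift at most $-1/2$, so this chain is positive recurrent by Foster's criterion. Every other server receives rate at most $1/\lambda$. By (T1), the whole process is tight and the policy is stable.

Averaging the drift of the nonnegative function $T$ over time gives $\rho_1\le\lambda^{-4}(\lambda+1)$. By (1), $\rho_2+\rho_3\le\lambda\rho_1$ and $\rho_k\le1/\lambda$ for $k\ge4$. All workloads are therefore at most $1/\lambda$.

*Step 2: Leaving the full state.* In the truncated chain, let $s=K-|n|$ and
$$V(n)=8s-7\cdot\mathbf 1\{s>0,\ n_2=0\}+4n_3+24(n_2+n_4+\dots+n_I).$$
We check that $\mathcal L_Ke^{V/100}\le0$ when $n_1>0$ and $n\ne o$.

- If $s=0$ and $n_2=0$, a completion at server 1 raises $V$ by 1. Some other server is busy, and each of the other completions lowers $V$ by at least 3. We have $e^{0.01}+e^{-0.03}<2$.
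- If $s=0$ and $n_2>0$, completions at servers 1 and 3 raise $V$ by 8 and 4, respectively. Every other completion, including that at server 2, lowers it by at least 16. We have $e^{0.08}+e^{0.04}+e^{-0.16}<3$.
- If $s>0$, the arrival of rate $\lambda-2$ lowers $V$ by at least 1. The transitions that raise $V$ have total rate at most 5 and raise it by at most 23. We have $198(1-e^{-0.01})>5(e^{0.23}-1)$.

Now $V(o')=1$, and $V\ge4K-7$ when $n_1=0$. By optional stopping,
$$\mathbb P_{o'}(N_1\text{ hits }0\text{ before }N\text{ hits }o)\le Ce^{-K/25}.$$

*Step 3: Reaching the full state.* Start from any state with $n_1=0$. With probability $e^{-3K\lambda^{-4}}$, the arrival clock of server 1 has no point with mark at most $\lambda^{-4}$ during $[0,3K]$. On this event, each other queue is bounded by an independent $M/M/1$ queue of load $1/2$ started at $K$. Such a queue hits zero by time $3K$ with probability tending to one. For large $K$, it is therefore empty at time $3K$ with probability at least $1/4$.

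From the empty state, the next $K$ jumps are all arrivals to server 1 with probability at least $\lambda^{-5}\big((\lambda-2)/(\lambda+1)\big)^K$. Given this, they take time at most $K$ with probability at least $1/2$. Thus $o$ is reached within time $4K$ with probability at least $ce^{-4K/\lambda}\ge ce^{-K/50}$.

By (T3) and Step 2, $\pi_K(n_1=0)\le CKe^{-K/50}$. This gives $\rho_1^K\to1$, and (T2) gives $\|\pi_K-\pi\|_{\rm TV}\to1$. Servers $4,\dots,I$ receive calls only when $n_1=0$, so (1) yields
$$\lambda(1-\beta_K)=\sum_i\rho_i^K\le3+\lambda\,\pi_K(n_1=0).$$
Hence $\liminf_K\beta_K\ge1-3/\lambda\ge1-\varepsilon$. ∎

### EC2.5. Proof of Proposition 1

Start the truncated chain $N^K$ and the full chain $N$ empty, with the clocks of (T1). Suppose $N^K\le N$ and $N_i^K=N_i$. By monotonicity, any call added to $N_i^K$ is also added to $N_i$. Completions preserve the order as well.

Thus $\pi_K$ is stochastically dominated by $\pi$. This gives tightness, and hence consistency by (T2). It also gives $\rho_i^K\le\rho_i$ and $\beta_K\le\pi(|n|\ge K)$. Summing (1) over $i$ gives the identity. ∎

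### EC2.6. Proof of Theorem 3

Fix any policy and put $S=\mathbb E_{\pi_K}[\theta(r(n))\mathbf 1\{|n|<K\}]>0$. We first show that
$$S\ge1-C_1/K.\tag{EC17}$$
Let $\Delta=\{p\ge0:\sum_ip_i\le1\}$. Smooth the largest scaled queue length, as in Nesterov (2005), by setting
$$V(n)=\max_{p\in\Delta}\Big\{\sum_i\frac{p_in_i}{\mu_i}-\frac{K}{2\mu_{\max}}\|p\|_2^2\Big\}.$$
The maximizer $p(n)$ is the Euclidean projection of $(\mu_{\max}n_i/(K\mu_i))_i$ onto $\Delta$. Hence $p_i(n)=0$ if $n_i=0$, and $\sum_ip_i(n)=1$ if $|n|=K$. Since projection is 1-Lipschitz,
$$V(n\pm\mathbf e_i)-V(n)\le\pm\frac{p_i(n)}{\mu_i}+\frac{\mu_{\max}}{2K\mu_i^2}.$$
It follows that
$$\mathcal L_KV(n)\le\sum_ip_i(n)\Big(\frac{r_i(n)}{\mu_i}\mathbf 1\{|n|<K\}-1\Big)+\frac{C_1}K\le\theta(r(n))\mathbf 1\{|n|<K\}-1+\frac{C_1}K .$$
Taking expectations proves (EC17).

By (1), $\rho^K/S$ is a convex combination of the points $\hat\rho(r(n))$, so it belongs to $\mathcal R_\infty$. Points of $\mathcal R_\infty$ have norm at most $\lambda$. If $S\le1$, then (EC17) places $\rho^K$ within $\lambda C_1/K$ of $\mathcal R_\infty$.

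Suppose $S>1$. Let $\bar a=\mathbb E_{\pi_K}[r(n)\mid |n|<K]\in\mathcal A$ and $S'=(1-\beta_K)\theta(\bar a)$. Then $\rho^K/S'=\hat\rho(\bar a)\in\mathcal R_\infty$, and $S'\le1$ because all workloads are at most one. The vector $\rho^K$ lies between $\rho^K/S$ and $\rho^K/S'$, so it belongs to $\mathcal R_\infty$.

Conversely, the static policy $a$ has $S=S'\in[1-C_1/K,1]$ and $\rho^K=S\hat\rho(a)$. This proves the assertion about static policies.

It remains to show that $\mathcal R_K$ is convex, which follows by mixing occupation measures (Derman 1970). Given policies $r',r''$ with truncated distributions $\pi',\pi''$, and $t\in[0,1]$, set
$$\nu=t\pi'+(1-t)\pi'',\qquad r(n)=\frac{t\pi'(n)r'(n)+(1-t)\pi''(n)r''(n)}{\nu(n)}\in\mathcal A,$$
choosing $r(n)\in\mathcal A$ arbitrarily where $\nu(n)=0$. The balance equations are linear in $\nu(n)$ and $\nu(n)r(n)$, so $\nu$ is stationary for the truncated chain under $r$. Its workload vector is the corresponding convex combination, and $\mathcal R_K$ is convex.

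Every point $\hat\rho(a)$ is within $\lambda C_1/K$ of $\mathcal R_K$. By convexity, so is every point of $\mathcal R_\infty$. ∎
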